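# Virtual Tubes: The Exact Regions Certified by Difference-of-Convex Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex tube MPC for difference-of-convex (DC) systems replaces the dynamics by fixed convex upper and concave lower bounds. We determine exactly from which states such bounds guarantee that convex constraints can be satisfied. Without disturbances, the states that can be kept admissible for every continuous, possibly time-varying plant within the bounds form a convex set, although this set need not be control invariant. Under a strict feasibility assumption, a single convex program recovers it from the inside, with an error proportional to the mesh of the template. The program propagates *virtual tubes*, whose cross-sections may be empty. Its feasible set can be larger than every convex control invariant set by an arbitrary factor. With componentwise bounds and a disturbance set containing a fixed segment, we characterize the corresponding region for time-invariant plants. Under a strict invariance assumption, a recursively feasible tube MPC attains that region to any accuracy, and its online computations are convex for input-affine dynamics. The disturbance-free certificate, in contrast, only proves that a trajectory exists: computing one is PPAD-hard when the dimension is part of the input.

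*Keywords:* Nonlinear predictive control; Robust control; Difference-of-convex functions; Invariant sets; Convex optimization; Fixed-point theorems.

## 1. Introduction

Tube model predictive control (MPC) certifies constraint satisfaction by enclosing the future state in a sequence of sets. For nonlinear dynamics, this enclosure becomes tractable once the dynamics are bounded by convex functions. A difference-of-convex (DC) decomposition supplies such bounds, which have been used for invariant sets [6, 7] and for tube MPC with online relinearization [5]. Badalamenti et al. [2] fix the bounds offline and combine them with configuration-constrained polytopes [17], so that one convex program optimizes both the tube and its vertex inputs. Houska et al. [10] have since shown that a fixed configuration can approximate all convex sets to a prescribed accuracy. This leaves the bounds, and the way they are used, as the sources of conservatism that no template removes.

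The certificate in [2] treats the gap between the bounds as a disturbance: one input must serve every successor that the bounds allow. The controller, however, knows the plant. Aspeel et al. [1] exploit this by letting the input depend on the current approximation error and resolving the resulting loop with Brouwer's theorem. Their conditions are sufficient, and they list multi-step preview as future work. Neither paper determines how much can be concluded from the bounds.

This paper answers that question. We call a state *certifiable* if every plant within the bounds admits a controller that keeps it admissible. No guarantee based on the bounds alone can cover any other state. The results are as follows.

1. Without disturbances, and for time-varying plants, the certifiable region is convex. Under strict feasibility, a convex program whose size is linear in the horizon recovers it up to an error proportional to the template mesh (Theorem 4). The program lets each vertex and each input depend on the vertex of the *next* cross-section, and it allows empty cross-sections.
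2. With componentwise bounds and a disturbance set containing a fixed segment, the certifiable region for time-invariant plants is the limit of a convex set recursion (Theorem 7). Given a strictly invariant set, a modification of the scheme in [2] attains it to any accuracy (Theorem 8).
3. Both gains over [2] are unbounded, whichever decomposition, template and horizon are used there (Section 5). In the disturbance-free case, the same holds against every scheme whose feasible set is convex and control invariant.

Several ingredients have precedents. Fixed-point proofs of nonlinear controllability are classical [4], and Lee et al. [12] combine Brouwer's theorem with convex envelopes to certify a given input sequence. Our reduction to extreme plants is a nonlinear counterpart of Rohn's criterion for interval linear systems [16]. Sets of negative width appear as improper intervals [11], which are used for inner reachability in [8], and as virtual polytopes [15], from which we take the name. Covering relations [18] also deduce the existence of orbits from boundary conditions on a chain of sets. Exogenous preview is studied in [13], and vertex inputs scheduled on a measured parameter in [9]. To our knowledge, the exact characterizations and the virtual tube program are new.

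Section 2 defines the certifiable regions. Sections 3 and 4 treat the cases without and with disturbances. Section 5 gives examples and discusses computation, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ its closed unit ball, $\mathbf 1$ the vector of ones, and $e_k$ the $k$-th unit vector. The $l$-th row of $F$ is $F_l$. Vector inequalities are componentwise, and sums of sets are Minkowski sums. The distance to the empty set is $+\infty$.

## 2. Problem Formulation

### 2.1 Nonlinear Systems with Convex Bounds

Consider the system
$$x_{t+1}=f(z_t)+w_t,\qquad z_t=(x_t,u_t)\in\mathcal Z:=\mathbb X\times\mathbb U,\qquad w_t\in\mathbb W(z_t), \tag{1}$$
with $\mathbb X\subset\mathbb R^{n}$ and $\mathbb U\subset\mathbb R^{n_u}$. The map $f$ is known and is enclosed by a set-valued bound $G$. The following assumption holds throughout.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are compact, convex and contain the origin. The map $f$ is continuous, and $f(z)\in G(z)$ on $\mathcal Z$. The maps $G$ and $\mathbb W$ are Hausdorff continuous, with nonempty compact convex values. For every $c\in\mathbb R^n$, the functions
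$$\widetilde f(z;c):=\max_{v\in G(z)}c^\top v,\qquad d(z;c):=\max_{w\in\mathbb W(z)}c^\top w$$
are convex in $z$.

Thus $G$ is a convex difference inclusion in the sense of [7]. The map $\mathbb W$ covers additive and polytopic multiplicative uncertainty, including that of the Duffing example in [2]. We fix $R>0$ such that $\mathbb X$, $G(z)$ and $\mathbb W(z)$ lie in $R\mathbb B$ for all $z\in\mathcal Z$.

The bound is *componentwise* if $G(z)=\{v\mid \underline f(z)\le v\le\overline f(z)\}$, where $\overline f$ is convex and $\underline f$ is concave. Suppose that $f=g-h$ with $g,h$ continuous and convex, and let $g^L,h^L$ be affine minorants touching them at a reference point. Then
$$\overline f=g-h^L,\qquad \underline f=g^L-h \tag{2}$$
is a componentwise bound, and $\widetilde f$ is the directional bound of [2, Lemma 1].

For a componentwise bound, order the coordinates so that $\underline f_i\equiv\overline f_i$ exactly for $i>r$. These last components are affine. For $s\in\{-1,1\}^r$, define the *extreme map* $f^s$ by $f^s_i=\overline f_i$ if $s_i=1$, $f^s_i=\underline f_i$ if $s_i=-1$, and $f^s_i=f_i$ if $i>r$.

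### 2.2 Certifiable Regions

A *compatible map* is a continuous $\phi:\mathcal Z\to\mathbb R^n$ with $\phi(z)\in G(z)$ for all $z$. A *compatible plant* is a sequence $\boldsymbol\phi=(\phi_0,\phi_1,\dots)$ of compatible maps. Its *kernel* $K(\boldsymbol\phi)$ is the set of initial states of infinite sequences $z_t\in\mathcal Z$ that satisfy $x_{t+1}=\phi_t(z_t)$. Kernels are compact, by a diagonal argument, but in general they are not convex.

**Definition 1 (Certifiable regions).** The *nominal certifiable region* is
$$\mathbb X^\star:=\bigcap_{\boldsymbol\phi}K(\boldsymbol\phi),$$
where $\boldsymbol\phi$ ranges over all compatible plants. The *robust certifiable region* $\mathbb X^{\rm rob}$ consists of the states $x_0$ with the following property. For every compatible map $\phi$, some causal feedback keeps $z_t\in\mathcal Z$ along $x_{t+1}=\phi(z_t)+w_t$, for all $t$ and all $w_t\in\mathbb W(z_t)$.

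In both cases the controller may depend on the plant. Since $f$ is compatible, both regions give guarantees for the actual system. They may be smaller than the corresponding regions of $f$ alone.

### 2.3 Polytopic Templates

Let $F\in\mathbb R^{\mathsf f\times n}$ have rows of unit norm, and set $X(y):=\{x\mid Fx\le y\}$. We assume that $P:=X(\mathbf 1)$ is bounded. Denote its vertices by $p^1,\dots,p^{\mathsf v}$, and let $J_i:=\{l\mid F_lp^i=1\}$. The template has *mesh* $\delta$ if $\|F_l-F_{l'}\|\le\delta$ whenever $l$ and $l'$ belong to a common $J_i$.

For $\delta\in(0,2]$, such a template is obtained by taking the rows to be a maximal $(\delta/2)$-separated subset of the unit sphere. Every unit vector is then within $\delta/2$ of a row, which gives $P\subseteq2\mathbb B$. The rows in $J_i$ are those nearest to $p^i/\|p^i\|$, which gives the mesh bound. For fixed $n$, each row has boundedly many rows within distance $\delta$, so $\mathsf f$ and $\mathsf v$ are $O(\delta^{1-n})$.

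A triangulation of $P$ without new vertices provides continuous weights $\lambda_i(p)\ge0$ with $\sum_i\lambda_i(p)=1$ and $\sum_i\lambda_i(p)p^i=p$. They satisfy
$$F_lp=1,\quad \lambda_i(p)>0\quad\Longrightarrow\quad l\in J_i. \tag{3}$$

We use the following standard form of the Poincaré–Miranda theorem.

**Lemma 1.** Let $Q=\{q\in\mathbb R^m\mid Cq\le\mathbf 1\}$ be bounded, and let $\Psi:Q\to\mathbb R^m$ be continuous. If $C_l\Psi(q)\ge0$ whenever $C_lq=1$, then $\Psi$ has a zero.

*Proof.* By Brouwer's theorem, some $q\in Q$ equals the Euclidean projection of $q-\Psi(q)$ onto $Q$. Hence $-\Psi(q)=\sum_l\mu_lC_l^\top$, where $\mu_l\ge0$ and the sum runs over the rows active at $q$. It follows that $\|\Psi(q)\|^2=-\sum_l\mu_lC_l\Psi(q)\le0$. ∎

## 3. Convex Reformulation by Virtual Tubes

This section concerns $\mathbb X^\star$, so there is no disturbance.

### 3.1 Virtual Tube Propagation

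Assign a point $z_{ij}=(x_{ij},u_{ij})$ to every ordered pair of vertices of $P$, and collect these points in $\mathbf z$. Define
$$\mathbb V:=\left\{(y,\mathbf z,y^+)\ \middle|\ \begin{aligned}&z_{ij}\in\mathcal Z&&\forall i,j,\\&F_lx_{ij}\ge y_l&&\forall i,j,\ \forall l\in J_i,\\&\widetilde f(z_{ij};F_l^\top)\le y_l^+&&\forall i,j,\ \forall l\in J_j\end{aligned}\right\}. \tag{4}$$
The set $\mathbb V$ is convex, and membership is preserved when $y^+$ is increased. A *virtual tube* is a sequence with $(y_k,\mathbf z_k,y_{k+1})\in\mathbb V$ for all $k$.

The vertex certificate of [2], for the configuration of $P$, is the special case in which $x_{ij}$ is the $i$-th vertex of $X(y)$ and $u_{ij}$ does not depend on $j$. In (4), each point only has to respect the facets that meet at one vertex of the next cross-section. The set $X(y)$ may be empty, so a virtual tube need not contain any trajectory. It nevertheless implies that one exists. We prove this with a tolerance $\tau$, which is needed later.

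**Proposition 2.** Let $\tau\ge0$. Suppose that $Fx\le y_0+\tau\mathbf 1$ and $(y_k,\mathbf z_k,y_{k+1}+\tau\mathbf 1)\in\mathbb V$ for all $k\ge0$. Then every compatible plant admits points $z_k=(x_k,u_k)\in\operatorname{conv}\{z_{k,ij}\}_{i,j}$ such that
$$x-x_0\in\tau P,\qquad \phi_k(z_k)-x_{k+1}\in\tau P\quad\forall k\ge0. \tag{5}$$
For $\tau=0$, these points form an admissible trajectory from $x$.

*Proof.* Fix $T\ge1$. For $p=(p_0,\dots,p_T)\in P^{T+1}$, put $p_{T+1}:=0$ and
$$z_k(p):=\sum_{i,j}\lambda_i(p_k)\lambda_j(p_{k+1})\,z_{k,ij},\qquad 0\le k\le T.$$
Let $a_0(p):=x$ and $a_k(p):=\phi_{k-1}(z_{k-1}(p))$ for $k\ge1$. Define the continuous maps
$$\Psi_k(p):=x_k(p)-a_k(p)+\tau p_k,\qquad 0\le k\le T.$$

Suppose that $F_lp_k=1$. By (3), only points $z_{k,ij}$ with $l\in J_i$ contribute to $z_k(p)$, so $F_lx_k(p)\ge y_{k,l}$. If $k\ge1$, only points $z_{k-1,ij}$ with $l\in J_j$ contribute to $z_{k-1}(p)$. Convexity of $\widetilde f$ then gives
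$$F_la_k(p)\le\widetilde f(z_{k-1}(p);F_l^\top)\le y_{k,l}+\tau.$$
For $k=0$, the bound $F_la_0\le y_{0,l}+\tau$ holds by hypothesis. In both cases, $F_l\Psi_k(p)\ge0$.

Lemma 1, applied on $P^{T+1}$, gives a common zero of $\Psi_0,\dots,\Psi_T$. This proves (5) up to time $T$. All the sets involved are compact and the maps $\phi_k$ are continuous, so a diagonal subsequence as $T\to\infty$ completes the proof. ∎

### 3.2 Virtual Tubes from Kernels

For the converse, suppose that all kernels are nonempty, and define
$$\sigma(c):=\inf_{\boldsymbol\phi}\ \max_{x\in K(\boldsymbol\phi)}c^\top x. \tag{6}$$
The function $\sigma$ is $R$-Lipschitz and satisfies $|\sigma(c)|\le R\|c\|$. As an infimum of support functions, it need not be convex, and so it need not be the support function of any set. Its values are nonetheless the offsets of a virtual tube, up to the mesh.

**Lemma 3.** Suppose that all kernels are nonempty and that the template has mesh $\delta$. Let $y_l:=\sigma(F_l^\top)-2R\delta$. Then:

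(i) there exists $\mathbf z$ with $(y,\mathbf z,y+4R\delta\mathbf 1)\in\mathbb V$;

(ii) for every $x\in\mathbb X^\star$, there exists $\mathbf z$ with $(Fx,\mathbf z,y+4R\delta\mathbf 1)\in\mathbb V$.

*Proof.* We first show that, for all $c,c^+\in\mathbb R^n$, some $z=(x,u)\in\mathcal Z$ satisfies
$$c^\top x\ge\sigma(c),\qquad \widetilde f(z;c^+)\le\sigma(c^+). \tag{7}$$

Fix $\epsilon>0$. Let $\psi(z)$ be the projection of $Mc^+$ onto $G(z)$, where $M=R^2/(2\epsilon)$. Since $G$ is continuous with convex values, $\psi$ is a compatible map. Expanding $\|\psi(z)-Mc^+\|^2\le\|v-Mc^+\|^2$ for $v\in G(z)$ gives
$$\widetilde f(z;c^+)\le (c^+)^\top\psi(z)+\epsilon.$$
Choose a plant $\boldsymbol\phi$ such that $(c^+)^\top x\le\sigma(c^+)+\epsilon$ on $K(\boldsymbol\phi)$, and let $\boldsymbol\phi':=(\psi,\phi_0,\phi_1,\dots)$. Every $x\in K(\boldsymbol\phi')$ has an input $u$ with $\psi(x,u)\in K(\boldsymbol\phi)$, and hence
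$$\widetilde f((x,u);c^+)\le\sigma(c^+)+2\epsilon. \tag{8}$$
If $x$ maximizes $c^\top x$ over $K(\boldsymbol\phi')$, then also $c^\top x\ge\sigma(c)$. Letting $\epsilon\to0$ and using compactness of $\mathcal Z$ proves (7).

Every $x\in\mathbb X^\star$ belongs to $K(\boldsymbol\phi')$. So (8) also shows that, for each such $x$, the second inequality in (7) holds for some input.

Now choose, for each $i$, a vector $c_i=F_l^\top$ with $l\in J_i$. Let $z_{ij}$ satisfy (7) for $(c,c^+)=(c_i,c_j)$. The functions $c\mapsto c^\top x_{ij}$, $\widetilde f(z_{ij};\cdot)$ and $\sigma$ are all $R$-Lipschitz. Therefore
$$F_lx_{ij}\ge\sigma(F_l^\top)-2R\delta\quad(l\in J_i),\qquad \widetilde f(z_{ij};F_l^\top)\le\sigma(F_l^\top)+2R\delta\quad(l\in J_j),$$
which proves (i). For (ii), take $x_{ij}=x$, and let $u_{ij}$ satisfy the second inequality in (7) for $c^+=c_j$. ∎

### 3.3 Exactness of the Certificate

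Fix $N\ge1$ and $\gamma\in(0,1]$. Let $\mathbb X_N$ be the set of states $x$ for which the convex system
$$\begin{aligned}&Fx\le y_0,\\&(y_k,\mathbf z_k,y_{k+1})\in\mathbb V,\qquad 0\le k<N,\\&(y_N,\mathbf z_N,\gamma y_N)\in\mathbb V\end{aligned} \tag{9}$$
is feasible. The last line is the implicit terminal condition of [2], with the origin as target.

**Theorem 4.** Under Assumption 1, the following statements hold.

(i) The region $\mathbb X^\star$ is compact and convex. More precisely,
$$\bigcap_{\boldsymbol\phi}K(\boldsymbol\phi)=\bigcap_{\boldsymbol\phi}\operatorname{conv}K(\boldsymbol\phi). \tag{10}$$

(ii) Suppose that $\gamma=1$ or $G(0)=\{0\}$. Then $\mathbb X_N\subseteq\mathbb X^\star$ for every template. Moreover, from every $x\in\mathbb X_N$, every compatible plant has an admissible trajectory with $z_t\in\gamma^{t-N}\mathcal Z$ for all $t\ge N$.

(iii) Suppose that, for some $\eta>0$, the nominal certifiable region of the widened bound $G+\eta\mathbb B$ contains a point $\bar x$. Take $R$ large enough to bound the widened sets as well. If the template has mesh $\delta\le\eta/(5R)$ and $\gamma\ge1-\delta$, then for every $N\ge1$,
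$$(1-\epsilon)\mathbb X^\star+\epsilon\bar x\subseteq\mathbb X_N,\qquad\epsilon:=5R\delta/\eta.$$

Under the hypotheses of both (ii) and (iii), the Hausdorff distance between $\mathbb X_N$ and $\mathbb X^\star$ is therefore at most $10R^2\delta/\eta$.

*Proof.* (i) The left side of (10) is contained in the right side. Let $x$ belong to the right side. Then all kernels are nonempty, and $c^\top x\le\sigma(c)$ for all $c$. Take a template of mesh $\delta$ with $P\subseteq2\mathbb B$, and let $(y,\mathbf z)$ be as in Lemma 3(i).

Since $Fx\le y+2R\delta\mathbf 1$, Proposition 2 applies to the constant sequence $(y,\mathbf z)$ with $\tau=4R\delta$. For any compatible plant, it gives a sequence in $\mathcal Z$ that satisfies the initial condition and the dynamics up to errors of norm at most $8R\delta$. A diagonal subsequence as $\delta\to0$ converges to an admissible trajectory from $x$. Hence $x\in\mathbb X^\star$.

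(ii) Extend a solution of (9) by $(y_k,\mathbf z_k):=\gamma^{k-N}(y_N,\mathbf z_N)$ for $k>N$. If $\gamma=1$, the result is a virtual tube by the terminal condition. If $G(0)=\{0\}$, then $(0,0,0)\in\mathbb V$, and the result is a virtual tube by convexity of $\mathbb V$. Both claims follow from Proposition 2 with $\tau=0$.

(iii) All kernels of both bounds contain $\bar x$, so Lemma 3 applies to both. Let $y$ and $y^\eta$ be the resulting offsets. Widening adds $\eta$ to each $\widetilde f(z;F_l^\top)$. In terms of the set $\mathbb V$ of the original bound, we therefore have, for each $x\in\mathbb X^\star$ and suitable middle entries,
$$\begin{aligned}&(y,\cdot\,,y+4R\delta\mathbf 1)\in\mathbb V,&&(y^\eta,\cdot\,,y^\eta+(4R\delta-\eta)\mathbf 1)\in\mathbb V,\\&(Fx,\cdot\,,y+4R\delta\mathbf 1)\in\mathbb V,&&(F\bar x,\cdot\,,y^\eta+(4R\delta-\eta)\mathbf 1)\in\mathbb V.\end{aligned}$$
Combine the two triples in each line with weights $1-\epsilon$ and $\epsilon$. With $\hat y:=(1-\epsilon)y+\epsilon y^\eta$ and $\hat x:=(1-\epsilon)x+\epsilon\bar x$, this gives
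$$(\hat y,\cdot\,,\hat y-R\delta\mathbf 1)\in\mathbb V,\qquad(F\hat x,\cdot\,,\hat y-R\delta\mathbf 1)\in\mathbb V.$$
Since $\hat y\le R\mathbf 1$ and $0\le1-\gamma\le\delta$, we have $\hat y-R\delta\mathbf 1\le\gamma\hat y$. Thus $y_0=F\hat x$ and $y_1=\dots=y_N=\hat y$ are feasible for (9) at $\hat x$. The distance bound follows from $\|x-\hat x\|\le2R\epsilon$. ∎

**Corollary 5 (Extreme plants).** For a componentwise bound, $x\in\mathbb X^\star$ if and only if $x$ lies in the kernel of every sequence of extreme maps.

*Proof.* Extreme maps are compatible, so the condition is necessary. For sufficiency, restrict the infimum in (6) to sequences of extreme maps. The proof of Lemma 3(i) remains valid with $\psi=f^s$, where $s$ is chosen so that $s_ic_i^+\ge0$ for $i\le r$. The proof of Theorem 4(i) then applies, because Proposition 2 holds for all compatible plants. ∎

**Remark 1.** The hypotheses on $G$ in (ii) and (iii) hold in the usual regulation setting. Suppose that $f(0)=0$, that the reference point of (2) is $0\in\operatorname{int}\mathcal Z$, that $g$ and $h$ are differentiable there, and that the linearization $(A,B)$ is stabilizable. Then $G(0)=\{0\}$. For a stabilizing gain $L$, the set $G(x,Lx)$ lies within $o(\|x\|)$ of $(A+BL)x$. A small ellipsoid is thus mapped into its own interior, which gives the hypothesis of (iii) with $\bar x=0$.

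For $\gamma<1$, part (ii) then shows that nominal nonlinear MPC is feasible on $\mathbb X_N$ whenever its horizon $T\ge N$ is such that the terminal set contains $R\gamma^{T-N}\mathbb B$.

## 4. Tube MPC on the Robust Certifiable Region

Virtual tubes use the fact that future values of the nonlinearity can be anticipated. We now show that an arbitrarily small disturbance removes this possibility for some compatible plants, so that only the current value can be relied on. Throughout this section, $G$ is componentwise.

### 4.1 Exact One-Step Propagation

For a compact convex set $X^+$, define the compact sets
$$\operatorname{Pre}_s(X^+):=\{x\in\mathbb X\mid\exists u\in\mathbb U:\ f^s(x,u)+\mathbb W(x,u)\subseteq X^+\},\qquad\operatorname{Pre}(X^+):=\bigcap_s\operatorname{Pre}_s(X^+).$$
Define also
$$\mathcal C_s:=\{(z,v)\in\mathcal Z\times\mathbb R^n\mid s_iv_i\ge s_if_i^s(z)\ \text{for } i\le r,\ \ v_i=f_i(z)\ \text{for } i>r\}.$$
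Each $\mathcal C_s$ is closed and convex, because $s_if^s_i$ is continuous and convex.

**Lemma 6.** For $x\in\mathbb X$ and a compact convex set $X^+$, the following are equivalent:

(a) for every compatible map $\phi$, some $u\in\mathbb U$ satisfies $\phi(x,u)+\mathbb W(x,u)\subseteq X^+$;

(b) $x\in\operatorname{Pre}(X^+)$;

(c) for every $s$, there are $u_s,v_s$ with $((x,u_s),v_s)\in\mathcal C_s$ and $v_s+\mathbb W(x,u_s)\subseteq X^+$.

Moreover, for compact convex sets $X,X'$ and $\alpha\in[0,1]$,
$$(1-\alpha)\operatorname{Pre}(X)+\alpha\operatorname{Pre}(X')\subseteq\operatorname{Pre}\big((1-\alpha)X+\alpha X'\big). \tag{11}$$
In particular, $\operatorname{Pre}(X)$ is convex.

*Proof.* Extreme maps are compatible, so (a) implies (b). Taking $v_s=f^s(x,u_s)$ shows that (b) implies (c).

The inclusion $v+\mathbb W(z)\subseteq X^+$ means that
$$c^\top v+d(z;c)\le\sup_{\xi\in X^+}c^\top\xi\qquad\forall c, \tag{12}$$
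which is a convex condition on $(z,v)$. Assume (c), and let $(u(q),v(q))$ be the multilinear interpolation of the pairs $(u_s,v_s)$ over $q\in[-1,1]^r$. Then $u(q)\in\mathbb U$ and $v(q)+\mathbb W(x,u(q))\subseteq X^+$. Also, $v_i(q)=\phi_i(x,u(q))$ for $i>r$.

For $i\le r$, put $\Psi_i(q):=v_i(q)-\phi_i(x,u(q))$. If $q_i=1$, only sign vectors with $s_i=1$ contribute, so $v_i(q)\ge\overline f_i(x,u(q))$ and $\Psi_i(q)\ge0$. Likewise, $\Psi_i(q)\le0$ if $q_i=-1$. Lemma 1 gives a point $q$ with $v(q)=\phi(x,u(q))$, which proves (a).

Finally, (11) follows by taking convex combinations of the pairs in (c) and using (12). ∎

### 4.2 The Robust Certifiable Region

Let $K_0:=\mathbb X$, $K_{k+1}:=\operatorname{Pre}(K_k)$ and $K_\infty:=\bigcap_kK_k$. The sets $K_k$ are compact, convex and decreasing.

**Theorem 7.** Let $G$ be componentwise. Suppose that there is $\bar w\ne0$ such that every $\mathbb W(z)$ contains the segment $[0,\bar w]$. Then $\mathbb X^{\rm rob}=K_\infty$.

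*Proof.* Let $x\in K_\infty$. For each $s$, the sets $\{u\in\mathbb U\mid f^s(x,u)+\mathbb W(x,u)\subseteq K_k\}$ are nonempty, compact and nested. They have a common point, so $K_\infty\subseteq\operatorname{Pre}(K_\infty)$. By Lemma 6, $K_\infty$ is robust control invariant for every compatible map. Hence $K_\infty\subseteq\mathbb X^{\rm rob}$.

For the converse, we construct maps for which a small part of the disturbance selects the extreme map that acts next. Choose smooth 1-periodic functions $\chi_s\ge0$ with $\sum_s\chi_s=1$, each of which equals one somewhere. For $\nu\in(0,1]$ and $b\in\mathbb R$, define the compatible map
$$\phi^{\nu,b}(x,u):=\sum_s\chi_s\!\left(\frac{\bar w^\top x}{\nu\|\bar w\|^2}+b\right)f^s(x,u).$$
Say that $x$ has *type* $s$ if the weight of $f^s$ at $x$ equals one. Every translate of the segment $[0,\nu\bar w]$ contains points of all types. Call $x$ *lost* if $x\notin\mathbb X$, or if the disturbance can drive the state of $\phi^{\nu,b}$ from $x$ out of $\mathbb X$ against every causal feedback.

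*Claim.* For every $k\ge0$ and every compact $D\subset\mathbb R^n\setminus K_k$, there are $\rho,\bar\nu>0$ and sign vectors $s(\xi)$, $\xi\in D$, with the following property. For all $\nu\le\bar\nu$ and all $b$, every point of type $s(\xi)$ within distance $\rho$ of $\xi$ is lost.

For $k=0$, take $\rho$ smaller than the distance from $D$ to $\mathbb X$. Assume the claim for $k$, and let $D$ be compact and disjoint from $K_{k+1}$. By compactness, there are $\rho>0$ and vectors $s(\xi)$ such that
$$\operatorname{dist}\big(\xi,\operatorname{Pre}_{s(\xi)}(K_k)\big)\ge2\rho\qquad\forall\xi\in D.$$
Let $D_s:=\{x\in\mathbb X\mid\operatorname{dist}(x,\operatorname{Pre}_s(K_k))\ge\rho\}$. The function
$$z\mapsto\max_{w\in\mathbb W(z)}\min\{1,\operatorname{dist}(f^s(z)+w,K_k)\}$$
is continuous and positive on the compact set $D_s\times\mathbb U$. Let $\beta>0$ be a lower bound for it that is valid for all $s$. Apply the induction hypothesis to
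$$D':=\{\xi'\in2R\mathbb B\mid\operatorname{dist}(\xi',K_k)\ge\beta\},$$
obtaining $\rho'$, $\bar\nu'$ and $s'(\cdot)$. Set $\bar\nu:=\min\{1,\bar\nu',\rho'/(2R)\}$.

Let $\nu\le\bar\nu$, and let $x$ have type $s=s(\xi)$ and lie within $\rho$ of $\xi\in D$. If $x\notin\mathbb X$, it is lost. Otherwise $x\in D_s$, so for any input $u$ there is $w\in\mathbb W(x,u)$ with $\xi':=f^s(x,u)+w\in D'$. The disturbances $(1-\nu)w+\nu a\bar w$, $a\in[0,1]$, are admissible. The corresponding successors fill a translate of $[0,\nu\bar w]$ that lies within $2R\nu\le\rho'$ of $\xi'$. One of them has type $s'(\xi')$ and is therefore lost. Since $u$ was arbitrary, $x$ is lost, which proves the claim.

Finally, let $x\notin K_\infty$, so that $x\notin K_k$ for some $k$. Apply the claim to $D=\{x\}$, take $\nu\le\bar\nu$, and choose $b$ so that $x$ has type $s(x)$. Then $x$ is lost for the time-invariant map $\phi^{\nu,b}$, so $x\notin\mathbb X^{\rm rob}$. ∎

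### 4.3 Closed-Loop Control Law

Let $\langle F,E,\boldsymbol W\rangle$ be a configuration triple [17], meaning that $X(y)=\operatorname{conv}\{W_jy\}_j$ whenever $Ey\le0$. Assign a pair $(u_{js},v_{js})$ to each vertex $j$ and each sign vector $s$, and collect these pairs in $\mathbf u$. With $z_{js}:=(W_jy,u_{js})$, define the closed convex set
$$\widehat{\mathbb S}:=\left\{(y,\mathbf u,y^+)\ \middle|\ \begin{aligned}&Ey\le0,\qquad(z_{js},v_{js})\in\mathcal C_s&&\forall j,s,\\&F_lv_{js}+d(z_{js};F_l^\top)\le y_l^+&&\forall j,s,l\end{aligned}\right\}.$$
For $Ey\le0$, Lemma 6 gives
$$\exists\,\mathbf u:\ (y,\mathbf u,y^+)\in\widehat{\mathbb S}\quad\Longleftrightarrow\quad X(y)\subseteq\operatorname{Pre}(X(y^+)). \tag{13}$$

Fix $N\ge1$, $\gamma\in[0,1)$ and a target $(y^\circ,\mathbf u^\circ,y^\circ)\in\widehat{\mathbb S}$. Write $\zeta_k:=(y_k-y^\circ,\mathbf u_k-\mathbf u^\circ)$. We use the MPC formulation of [2], with $\widehat{\mathbb S}$ as its propagation set:
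$$\begin{aligned}\min\quad&\sum_{k=0}^{N-1}\|\zeta_k\|^2+\frac{\|\zeta_N\|^2}{1-\gamma^2}\\\text{s.t.}\quad&Fx\le y_0,\\&(y_k,\mathbf u_k,y_{k+1})\in\widehat{\mathbb S},\qquad0\le k<N,\\&(y_N,\mathbf u_N,\gamma y_N+(1-\gamma)y^\circ)\in\widehat{\mathbb S}.\end{aligned} \tag{14}$$
Let $\widehat{\mathbb X}_N$ be its feasible set. The cost is coercive, so a minimizer exists on $\widehat{\mathbb X}_N$. The controller applies any $u\in\mathbb U$ such that
$$F_lf(x,u)+d((x,u);F_l^\top)\le y^*_{1,l}\qquad\forall l. \tag{15}$$
This step uses the true map $f$. It is a convex problem when $f$ is affine in $u$. Otherwise, the proof of Lemma 6 reduces it to finding a zero of a map in $r$ variables.

**Theorem 8.** Let $G$ be componentwise.

(i) If $x_0\in\widehat{\mathbb X}_N$, then (14) and (15) remain feasible along (1), the constraints hold, and $\operatorname{dist}(x_t,X(y^\circ))\to0$. Moreover, $\widehat{\mathbb X}_N\subseteq\mathbb X^{\rm rob}$.

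(ii) Suppose that the hypothesis of Theorem 7 holds, and that there are nonempty compact convex sets $S,S'$ with $S'\subseteq\operatorname{int}S$ and $S\subseteq\operatorname{Pre}(S')$. Then, for every $\epsilon\in(0,1)$, there are a configuration triple, a target with $X(y^\circ)\subseteq S$, and $\gamma<1$ such that, for all $N\ge1$,
$$(1-\epsilon)\mathbb X^{\rm rob}+\epsilon S'\subseteq\widehat{\mathbb X}_N\subseteq\mathbb X^{\rm rob}.$$

*Proof.* (i) By (13), $x_t\in X(y_0^*)\subseteq\operatorname{Pre}(X(y_1^*))$. Lemma 6 shows that (15) is feasible, and hence $x_{t+1}\in X(y_1^*)$.

The rest is the shifting argument of [2]. Delete the first stage and append $\gamma(y_N^*,\mathbf u_N^*)+(1-\gamma)(y^\circ,\mathbf u^\circ)$. The new terminal triple is a convex combination of the old one and the target, so the shifted sequence is feasible at $x_{t+1}$. Its cost equals the previous optimal cost minus $\|\zeta_0^*\|^2$. Summing over $t$ gives $y_0^*\to y^\circ$. Since $x_t\in\operatorname{conv}\{W_jy_0^*\}_j$, the state converges to $X(y^\circ)$.

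The same argument applies to every compatible map in place of $f$, which gives $\widehat{\mathbb X}_N\subseteq\mathbb X^{\rm rob}$.

(ii) Let $S_\epsilon:=(1-\epsilon)K_\infty+\epsilon S$ and $S'_\epsilon:=(1-\epsilon)K_\infty+\epsilon S'$. These sets are nonempty, because $S\subseteq\operatorname{Pre}(S)$ implies $S\subseteq K_\infty$. We have $S'_\epsilon\subseteq\operatorname{int}S_\epsilon$, and (11) gives $S_\epsilon\subseteq\operatorname{Pre}(S'_\epsilon)$. Choose polytopes $P_0\subseteq S$ and $P_1\subseteq S_\epsilon$ with $S'\subseteq\operatorname{int}P_0$ and $S'_\epsilon\subseteq\operatorname{int}P_1$.

The configuration triple of a Minkowski sum of full-dimensional polytopes represents each summand [10, Eq. (1) and Prop. 2]. For the triple of $P_0+P_1$, we thus have $P_0=X(y^\circ)$ and $P_1=X(y)$ with $Ey^\circ\le0$ and $Ey\le0$. For $\gamma<1$ close enough to one,
$$S'_\epsilon\subseteq\gamma P_1+(1-\gamma)P_0\subseteq X(\gamma y+(1-\gamma)y^\circ).$$
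Since $P_0\subseteq\operatorname{Pre}(P_0)$, equivalence (13) shows that $y^\circ$ is a valid target. Since $P_1\subseteq\operatorname{Pre}(S'_\epsilon)$, it also shows that $y_0=\dots=y_N=y$ is feasible for (14) at every $x\in P_1$. The claim follows from $S'_\epsilon\subseteq P_1$ and Theorem 7. ∎

## 5. Examples

Let $\kappa\ge2$, and consider the disturbance-free system
$$x_1^+=x_2,\qquad x_2^+=x_3+\kappa x_1^2,\qquad x_3^+=u, \tag{16}$$
where subscripts now denote coordinates. The constraints are $|x_1|,|x_2|\le1$ and $|x_3|,|u|\le\kappa$. With $h=0$ and the origin as reference point, (2) gives $\underline f_2=x_3$ and $\overline f_2=x_3+\kappa x_1^2$. The other components are exact.

**Proposition 9.** For system (16), program (9) with the box template and $N=3$ has the feasible set
$$\mathbb X_3=\mathbb X^\star=\{x\in\mathbb X\mid x_3\ge-1,\ x_3+\kappa x_1^2\le1\}, \tag{17}$$
whose volume is $\frac{16}{3}\sqrt{2/\kappa}$. Every convex control invariant subset of $\mathbb X$ has volume at most $64/\kappa^3$.

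*Proof.* The inequalities in (17) are necessary for the two extreme maps to satisfy $|x_2^+|\le1$. Conversely, let $x$ satisfy them. Write $[a,b]$ for the pair of offsets describing $a\le x_m\le b$, also when $a>b$. Consider the cross-sections
$$\{x\},\qquad[-1,1]\times[-1,1]\times[0,-\kappa],\qquad[-1,1]\times[0,0]\times[0,-\kappa],\qquad\{0\}.$$
The two middle ones are empty. Index the vertices of the box by sign vectors $i,j\in\{-1,1\}^3$, and choose the points $z_{k,ij}$ as follows.

- At stage 0, the state is $x$.
- At stage 1, the first two state coordinates are $(i_1,i_2)$. At stage 2, they are $(i_1,0)$.
- At stages 1 and 2, the third state coordinate is $-\kappa$ if $j_2=1$, and $0$ otherwise.
- At stages 0 and 1, the input is $-\kappa$ if $j_3=1$, and $0$ otherwise. At stage 2, it is $0$.
- At stage 3, all points are zero.

For the reversed interval $[0,-\kappa]$, the state inequalities in (4) read $x_3\ge-\kappa$ if $i_3=1$ and $x_3\le0$ if $i_3=-1$, so they hold. At stages 1 and 2, we have $\overline f_2=0$ if $j_2=1$ and $\underline f_2=0$ if $j_2=-1$. The remaining inequalities follow by substitution. Hence $x\in\mathbb X_3$, and Theorem 4(ii) gives (17). The volume follows by integration.

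Now let $X\subseteq\mathbb X$ be convex and control invariant. Let $a$ and $b$ be the lengths of its projections onto the first and second coordinates. Since $x_1^+=x_2$, we have $b\le a$. On $X$, the function $x_3+\kappa x_1^2$ takes values in an interval of length $b$. Its average at two points $x,x'\in X$ exceeds its value at their midpoint by $\kappa(x_1-x_1')^2/4$. Hence $\kappa a^2/4\le b\le a$, which gives $a\le4/\kappa$. For fixed $x_1$, the coordinate $x_3$ ranges over an interval of length at most $b$. The volume is therefore at most $ab^2\le64/\kappa^3$. ∎

The feasible set of the scheme in [2] is convex and, by recursive feasibility, control invariant. On (16), the virtual tube program therefore gains a volume factor of order at least $\kappa^{5/2}$ over that scheme, for any choice of its decomposition, template and horizon.

For the robust case, consider $x^+=\kappa x^2+u+w$ with $|x|\le1$, $|u|\le\kappa$ and $|w|\le\omega\le1$. Take $\underline f=u$ and $\overline f=u+\kappa x^2$. Both extreme maps can be set to zero by an admissible input. By (13), problem (14) with target $[-\omega,\omega]$ is feasible on all of $[-1,1]$.

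Suppose instead that the certificate of [2] holds for an invariant interval of length $\ell$, with any decomposition. Along the segment joining the two vertex state-input pairs, $f$ then takes values in an interval of length $\ell-2\omega$. The midpoint argument gives $\kappa\ell^2/4\le\ell-2\omega$, which is impossible when $2\kappa\omega>1$. In that range, the scheme of [2] has no target set.

### 5.1 Computational Aspects

Program (9) has $(N+1)(\mathsf f+(n+n_u)\mathsf v^2)$ variables. If $P$ is simple, each stage has $n\mathsf v^2$ convex and $n\mathsf v^2$ linear inequalities, in addition to the constraints $z_{ij}\in\mathcal Z$. For fixed problem data, Theorem 4 gives accuracy $O(\delta)$ with $N=1$ and size $O(\delta^{-2(n-1)})$. This size is exponential in the state dimension, but the program does not enumerate the $2^{rT}$ sequences of extreme maps over a transient of length $T$. Program (14) uses $2^r$ pairs $(u_{js},v_{js})$ per vertex, and $r=1$ for the Duffing oscillator of [2].

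A solution of (9) certifies that a trajectory exists, and the proof of Proposition 2 identifies its finite segments with zeros of an explicit map. The next result shows that this last step has no general polynomial-time implementation, unless all problems in PPAD do.

**Proposition 10.** Given a solution of (9) at $x$, computing $u\in\mathbb U$ with $f(x,u)\in\mathbb X$ is PPAD-hard. This holds for convex piecewise affine $f$, a simplex template and $N=1$.

*Proof.* Computing a symmetric Nash equilibrium of a symmetric two-player game is PPAD-hard [3, 14]. We may assume that the cost matrix $A\in\mathbb Q^{m\times m}$ has entries at least one. Let $n=n_u=m+1$, $\mathbb X=\{0\}^m\times[-1,1]$ and $\mathbb U=[-m,m]^n$. Define $f_n=u_n$ and
$$f_i=\max\Big\{-u_i,\ x_n-\sum_{k\le m}A_{ik}u_k\Big\},\qquad i\le m.$$
Take $\overline f=f$ and $\underline f=(-u_1,\dots,-u_m,u_n)$, which is of the form (2). Let the rows of $F$ be $-e_1^\top,\dots,-e_n^\top$ and $\mathbf 1^\top/\sqrt n$.

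Set $x=e_n$, $y_0=Fx$, $y_1=0$, $\mathbf z_1=0$ and $x_{0,ij}=x$. Each vertex $j$ of the simplex lies on all facets but one. Choose $u_{0,ij}$ according to the missing facet:

- $u_{0,ij}=e_k$ if its normal is $-e_k$ with $k\le m$;
- $u_{0,ij}=-me_n$ if its normal is $-e_n$;
- $u_{0,ij}=0$ if its normal is $\mathbf 1/\sqrt n$.

In each case, $\underline f_l=0$ for all normals $-e_l$ present at vertex $j$. In the first two cases, also $\mathbf 1^\top\overline f\le0$. Hence (9) holds.

Any input with $f(x,u)\in\mathbb X$ satisfies $\min\{u_i,\sum_{k\le m}A_{ik}u_k-1\}=0$ for all $i\le m$. The vector $(u_1,\dots,u_m)$ is therefore nonnegative, nonzero and supported on strategies of least cost against it. After normalization, it is a symmetric equilibrium. ∎

## 6. Conclusions

We have determined which states fixed convex bounds can certify. Without disturbances, and for time-varying plants, the region is convex and may be far larger than any convex control invariant set. Under strict feasibility, virtual tubes recover it by convex programming. With componentwise bounds and a disturbance set containing a fixed segment, the region is $K_\infty$, already for time-invariant plants. Under strict invariance, a tube MPC with one input per vertex and sign vector attains it to any accuracy.

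The compatible maps in the proof of Theorem 7 may oscillate rapidly. It remains open how much of the nominal region survives small disturbances when a Lipschitz constant is known in addition to the bounds. A second open question is for which systems the trajectories certified by a virtual tube can be computed efficiently.

## References

[1] A. Aspeel, A. Girard, and T. Alves Lima. Exploiting over-approximation errors as preview information for nonlinear control. arXiv:2511.03577, 2025.

[2] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo, and D. Limon. Configuration-constrained tube MPC for difference-of-convex nonlinear systems. arXiv:2609.07809, 2026.

[3] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[4] E. J. Davison and E. G. Kunze. Some sufficient conditions for the global and local controllability of nonlinear time-varying systems. *SIAM Journal on Control*, 8(4):489–497, 1970.

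[5] M. Doff-Sotta and M. Cannon. Difference of convex functions in robust tube nonlinear MPC. In *Proceedings of the 61st IEEE Conference on Decision and Control*, pages 3044–3050, 2022.

[6] M. Fiacchini, T. Alamo, and E. F. Camacho. On the computation of convex robust control invariant sets for nonlinear systems. *Automatica*, 46(8):1334–1338, 2010.

[7] M. Fiacchini, T. Alamo, and E. F. Camacho. Invariant sets computation for convex difference inclusion systems. *Systems & Control Letters*, 61(8):819–826, 2012.

[8] E. Goubault and S. Putot. Robust under-approximations and application to reachability of non-linear control systems with disturbances. *IEEE Control Systems Letters*, 4(4):928–933, 2020.

[9] J. Hanema, M. Lazar, and R. Tóth. Heterogeneously parameterized tube model predictive control for LPV systems. *Automatica*, 111:108622, 2020.

[10] B. Houska, M. A. Müller, and M. E. Villanueva. On universal Minkowski classes of polytopes: Theory and applications. arXiv:2610.41966, 2026.

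[11] E. Kaucher. Interval analysis in the extended interval space IR. *Computing Supplementum*, 2:33–49, 1980.

[12] D. Lee, K. Turitsyn, and J.-J. Slotine. Robust model predictive control for nonlinear systems using convex restriction. arXiv:2003.00345, 2020.

[13] Z. Liu and N. Ozay. On the value of preview information for safety control. In *Proceedings of the American Control Conference*, pages 2348–2354, 2021.

[14] C. H. Papadimitriou. The complexity of finding Nash equilibria. In *Algorithmic Game Theory*, chapter 2. Cambridge University Press, 2007.

[15] A. V. Pukhlikov and A. G. Khovanskii. Finitely additive measures of virtual polytopes. *St. Petersburg Mathematical Journal*, 4(2):337–356, 1993.

[16] J. Rohn. Strong solvability of interval linear programming problems. *Computing*, 26:79–82, 1981.

[17] M. E. Villanueva, M. A. Müller, and B. Houska. Configuration-constrained tube MPC. *Automatica*, 163:111543, 2024.

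[18] P. Zgliczyński and M. Gidea. Covering relations for multidimensional dynamical systems. *Journal of Differential Equations*, 202(1):32–58, 2004.
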